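# Signature in Counterparts without Self-Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In van der Meyden's logic of contract signature, parties who separately sign one self-referential text come to mutually assent to its terms. This paper derives the same conclusion from a text built from the terms using only Boolean connectives and assent. The construction extends to every finite system of promises with monotone, possibly circular, conditions. For propositional terms, it determines exactly the propositional commitments of a party who signs only such texts, whatever the others sign, provided they do not use the entailment operator. In an ordinary contract, either everyone is bound or that party has no nontrivial propositional commitment. The texts have polynomial size and nest assent two deep, which is optimal among purely modal texts for two or more parties. If the proviso is dropped then, over the class of all models, this guarantee can be achieved with self-reference and cannot be achieved without it. The full logic is also given a complete axiomatization and shown to be EXPTIME-complete.

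## 1 Introduction

Contracts are often concluded between parties who never meet. Each signs a separate copy of the same document, and none wishes to be bound unless the others are. This practice, signature in counterparts, involves a circularity. If each signature means "I agree if you do", it is unclear why anybody ends up agreeing.

Van der Meyden [vdM21] analysed the practice in a modal logic with formulas $A\ \mathsf{sig}\ t$ (agent $A$ has signed the term $t$), $[A]\phi$ (agent $A$ assents to $\phi$) and $t\rightarrowtail\phi$ (the term $t$ entails $\phi$). He showed that the obvious conditional texts do not produce agreement. His solution, for a group $G$ and terms $\phi$, is the self-referential text
$$s=\tau x.\Big(\big(\textstyle\bigwedge_{A\in G}A\ \mathsf{sig}\ x\big)\Rightarrow\phi\Big),$$
read "if all of us have signed this very text, then $\phi$". His main result is that once everyone in $G$ signs $s$, the group mutually assents to $\phi$. We know of no later strengthening of this result.

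We ask whether the self-reference is needed. Producing agreement is not a sufficient test, since all parties could simply sign $\phi$. A text must also protect its signer when the others sign nothing, or sign something else. We call this *fairness*.

Our answer is the following text. Let $N_k$ say that at least $k$ of the $n$ parties assent to $\phi$, let $[G]$ express assent by all of them, and put
$$c=\bigwedge_{k=0}^{n}\Big([G](N_{k+1}\Rightarrow\phi)\Rightarrow(N_k\Rightarrow\phi)\Big).\tag{1}$$
Each clause says: "if we all accept that $k+1$ assents are enough, then $k$ are enough". Our main result, Theorem 2, improves on the result of [vdM21] in three ways.

* It derives the same mutual assent from $c$, without the operator $\tau$ or its axiom.
* It applies to any finite system of promises with monotone conditions, including quorum rules and exchanges in which the parties promise different things.
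* It has a converse. For propositional terms, it identifies all the propositional commitments of a party who signs only the prescribed texts. The other agents may sign anything that does not contain $\rightarrowtail$, including self-referential texts.

We then show that the nesting depth of (1) is optimal among purely modal texts, and that the restriction on $\rightarrowtail$ is necessary. Over all models, $s$ remains fair without that restriction, while no scheme free of self-reference both produces agreement and remains fair. Finally, we settle the completeness question deferred in [vdM21], so that our semantic results also describe what can be derived from the signatures.

The paper is organized as follows. Sections 2 and 3 recall the logic and its semantics. Section 4 defines fairness. Section 5 proves the main theorem, and Section 6 establishes its limits. Section 7 treats completeness and complexity. Section 8 discusses related work and Section 9 concludes. The proof for Section 7 is in an appendix.

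## 2 The Logic

The logic is that of [vdM21], with minor changes of notation. Fix a finite nonempty set of agents $A,B,\dots$, infinitely many atoms $p$ and variables $x$, and a set of operators $o$. Terms and formulas are given by
$$t::=x\mid A\mid o(t_1,\dots,t_n)\mid\phi,$$
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid A\ \mathsf{sig}\ t\mid t\rightarrowtail\phi\mid[A]\phi\mid C_G\phi\mid\tau x.\phi .$$
Here $G$ is a nonempty set of agents, and $C_G$ expresses mutual assent. We write $[G]\phi$ for $\bigwedge_{A\in G}[A]\phi$. The operator $\tau$ binds $x$, and a *sentence* is a closed formula. The *unfolding* of a sentence $\tau x.\phi$ is $\phi[x\mapsto\tau x.\phi]$.

A term is *entailment-free* if $\rightarrowtail$ does not occur in it. A sentence is *purely modal* if it is built from atoms by Boolean connectives and the operators $[A]$. It is *propositional* if it uses only atoms and Boolean connectives.

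The axioms are the sentences of the following forms.

* **Ax1.** Instances of propositional tautologies
* **Ax2.** $\phi\rightarrowtail\phi$
* **Ax3.** $(t\rightarrowtail\phi)\wedge(t\rightarrowtail(\phi\Rightarrow\psi))\Rightarrow(t\rightarrowtail\psi)$
* **Ax4.** $(A\ \mathsf{sig}\ t)\wedge(t\rightarrowtail\phi)\Rightarrow[A]\phi$
* **Ax5.** $[A]\phi\wedge[A](\phi\Rightarrow\psi)\Rightarrow[A]\psi$
* **Ax6.** $(B\ \mathsf{sig}\ t)\Rightarrow[A](B\ \mathsf{sig}\ t)$
* **Ax7.** $(t\rightarrowtail\phi)\Rightarrow[A](t\rightarrowtail\phi)$
* **Ax8.** $(\tau x.\phi)\Leftrightarrow\phi[x\mapsto\tau x.\phi]$
* **Ax9.** $C_G\phi\Leftrightarrow[G](\phi\wedge C_G\phi)$

The rules are modus ponens, necessitation for each of $t\rightarrowtail$, $[A]$ and $C_G$, and *induction*: from $\phi\Rightarrow[G](\phi\wedge\psi)$ infer $\phi\Rightarrow C_G\psi$. We write $\vdash$ for derivability.

## 3 Semantics

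A *structure* consists of:

* a nonempty set $W$ of worlds, with a valuation of the atoms at each world;
* a successor relation on $W$ for each agent;
* a set $\mathit{Sig}(w)$ of pairs $(A,t)$, with $t$ closed, for each world $w$;
* a set $E(t)\subseteq W$ for each closed term $t$.

Atoms and Boolean connectives are interpreted as usual. At a world $w$:

* $A\ \mathsf{sig}\ t$ holds if $(A,t)\in\mathit{Sig}(w)$;
* $t\rightarrowtail\phi$ holds if $\phi$ holds throughout $E(t)$, a condition independent of $w$;
* $[A]\phi$ holds if $\phi$ holds at all $A$-successors of $w$;
* $C_G\phi$ holds if $\phi$ holds at every world reached from $w$ by one or more steps of agents in $G$;
* $\tau x.\phi$ holds if its unfolding does.

The *rank* of a formula is its number of symbols, ignoring the arguments $t$ of $A\ \mathsf{sig}\ t$ and $t\rightarrowtail\phi$. Substitution affects only these arguments, so it preserves rank. Every clause above therefore lowers the rank, and truth is well defined.

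A *model* is a structure satisfying three conditions.

* **SC1.** Each sentence $\phi$ holds throughout $E(\phi)$.
* **SC2.** If $(A,t)\in\mathit{Sig}(w)$, then all $A$-successors of $w$ lie in $E(t)$.
* **SC3.** If $v$ is a successor of $w$ for any agent, then $\mathit{Sig}(w)\subseteq\mathit{Sig}(v)$.

By SC1 and SC2, a sentence signed by $A$ at $w$ holds at all $A$-successors of $w$. The axioms and rules are sound for models [vdM21]. A model is *serial* if every world has a successor for every agent, so that nobody assents to a contradiction. Unless stated otherwise, validity refers to all models.

We define the *components* of a sentence as follows. The components of $\neg\phi$, $\phi\wedge\psi$, $[A]\phi$ and $C_G\phi$ are their immediate subformulas. The component of $A\ \mathsf{sig}\ t$ is $t$, those of $t\rightarrowtail\phi$ are $t$ and $\phi$, and that of $\tau x.\phi$ is its unfolding. Other terms have none.

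To *restrict* a structure to a set $\Lambda$ of closed terms, delete all signatures on terms outside $\Lambda$ and put $E(t)=\emptyset$ for $t\notin\Lambda$. Each world counts as reachable from itself.

**Proposition 1.**

(a) *Let $\Lambda$ be closed under components. Suppose two structures have the same worlds, successors and valuations, have the same $E(t)$ for $t\in\Lambda$, and agree at every world on the sentences $A\ \mathsf{sig}\ t$ that belong to $\Lambda$. Then they agree on all sentences in $\Lambda$. In particular, the restriction of a model to $\Lambda$ is a model.*

(b) *The truth of an entailment-free sentence at $w$ depends neither on $E$ nor on the worlds unreachable from $w$.*

*Proof.* Both agreement claims follow by induction on rank. Restriction preserves SC1 by the first claim, and preserves SC2 and SC3 directly. ∎

## 4 Fair Signature

A *record* $\sigma$ is a finite set of sentences $A\ \mathsf{sig}\ t$, identified with their conjunction. It may be thought of as the evidence before a court. It *binds* $A$ to $\beta$ over a class of models if $\sigma\Rightarrow[A]\beta$ is valid in that class.

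Fix a group $G$ of at least two parties and a propositional sentence $\phi$ that is not a tautology. A *scheme* is a family $(d_A)_{A\in G}$ of sentences, which may all be equal. Party $A$ *conforms* in $\sigma$ if it signs $d_A$ and nothing else in $\sigma$.

* The scheme is *effective* if $\{A\ \mathsf{sig}\ d_A:A\in G\}$ binds every party to $\phi$.
* It is *fair for $\sigma$* if either $\sigma$ binds every party to $\phi$, or the only propositional sentences to which $\sigma$ binds a conforming party are tautologies.
* It is *fair* if it is fair for every entailment-free record, and *strongly fair* if it is fair for every record.

The following structures provide simple countermodels. For a record $\sigma$, an agent $A$ and a valuation $V$, let $M(\sigma,A,V)$ have one world $w$, with valuation $V$ and exactly the signatures in $\sigma$. Its only edge is an $A$-loop. Put $E(t)=\{w\}$ if $A$ signs $t$ in $\sigma$, and $E(t)=\emptyset$ otherwise. This is a model whenever it satisfies all the sentences that $A$ signs in $\sigma$.

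**Example 1.** Let $G=\{A,B\}$. The texts $[B]\phi\Rightarrow\phi$ for $A$ and $[A]\phi\Rightarrow\phi$ for $B$ are not effective [vdM21]. Payor's lemma from provability logic [Cri23] suggests adding a level of nesting:
$$\chi=([G]\phi\Rightarrow\phi),\qquad d=([G]\chi\Rightarrow\phi).$$
Since $[G]\phi$ implies $[G]\chi$, the text $d$ implies $\chi$. If both parties sign $d$, then $[G]\chi$ holds. By Ax6 both assent to $[G]\chi$, and hence to $\phi$. So $d$ is effective.

However, $d$ is not fair. If $A$ signs $d$ and $B$ signs only $\chi$, the same argument binds $A$ to $\phi$. This record $\sigma$ does not bind $B$, because $\chi$ is true in $M(\sigma,B,V)$ when $V$ falsifies $\phi$. ∎

The text $d$ passes from a weak conditional commitment to full commitment in one step, and $B$ can trigger that step without taking it. The text (1) lowers its threshold one assent at a time. We will see that this leaves no such opening.

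## 5 Counterpart Signatures without Self-Reference

A *promise system* consists of $m$ triples $(A_j,\phi_j,f_j)$, for $j=1,\dots,m$. Here $A_j$ is an agent, $\phi_j$ is a sentence, and $f_j(y_1,\dots,y_m)$ is a formula built from the variables $y_i$ using $\wedge,\vee,\top,\bot$. Intuitively, $A_j$ promises $\phi_j$ on condition that the set of binding promises satisfies $f_j$. An agent may make several promises.

For $X\subseteq\{1,\dots,m\}$, write $f_j(X)$ for the value of $f_j$ when exactly the $y_i$ with $i\in X$ are true. Call $X$ *self-supporting* if $f_j(X)$ is true for every $j\in X$. By monotonicity, unions of self-supporting sets are self-supporting.

Let $N_k$ be a Boolean combination of $[A_1]\phi_1,\dots,[A_m]\phi_m$ saying that at least $k$ entries of this list are true, with $N_0=\top$ and $N_{m+1}=\bot$. Define
$$\theta_{j,k}=(N_k\Rightarrow\phi_j),$$
$$c_j=\bigwedge_{k=0}^{m}\Big(f_j\big([A_1]\theta_{1,k+1},\dots,[A_m]\theta_{m,k+1}\big)\Rightarrow\theta_{j,k}\Big).$$
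We call the $k$th conjunct *clause $k$*.

Majority has Boolean formulas of polynomial size [Val84], and other thresholds are obtained from it by fixing inputs. So $c_j$ can be written in size polynomial in that of the system. When the $\phi_i$ are propositional, $c_j$ is purely modal and nests assent at most two deep.

**Theorem 2.** *Fix a promise system.*

(a) *If $X$ is self-supporting and $\sigma=\{A_j\ \mathsf{sig}\ c_j:j\in X\}$, then for every $j\in X$ and every group $H$,*
$$\vdash\sigma\Rightarrow\big([A_j]\phi_j\wedge C_H[A_j]\phi_j\big).$$
*The derivation does not use Ax8.*

(b) *Suppose all the $\phi_i$ are propositional. Let $\mathcal K$ be the class of all models or the class of serial models, and let $\sigma$ be any entailment-free record satisfiable in $\mathcal K$. Put*
$$J=\{i:\sigma\text{ binds }A_i\text{ to }\phi_i\text{ over }\mathcal K\}.$$
*Let $A$ be an agent and $I\subseteq\{j:A_j=A\}$, and suppose the terms that $A$ signs in $\sigma$ are exactly the $c_j$ with $j\in I$. Then $\sigma$ binds $A$ to a propositional sentence $\beta$ over $\mathcal K$ if and only if $\beta$ is a tautological consequence of*
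$$\Phi=\{\phi_j:j\in I\text{ and }f_j(J)\text{ is true}\}.$$

The satisfiability assumption matters only in the serial case, since every record holds in a model with no edges.

*Proof of (a).* By Ax6 and normality, $\vdash\sigma\Rightarrow[D]\sigma$ for every agent $D$. Necessitation and the induction rule then give:
$$\text{if }\vdash\sigma\Rightarrow\psi,\text{ then }\vdash\sigma\Rightarrow[H](\sigma\wedge\psi)\text{ and }\vdash\sigma\Rightarrow C_H\psi.\tag{2}$$
We show, for $k=m+1,m,\dots,0$ in turn, that
$$\vdash\sigma\Rightarrow[A_j]\theta_{j,k}\quad\text{for all }j\in X.\tag{3}$$
For $k=m+1$, the sentence $\theta_{j,k}$ is a tautology.

Assume (3) for $k+1$, fix $j\in X$, and let $F$ be the antecedent of clause $k$ of $c_j$. Since $f_j$ is monotone and $f_j(X)$ is true, $\vdash\sigma\Rightarrow F$. By (2), $\vdash\sigma\Rightarrow[A_j]F$. By Ax2 and Ax4, $\vdash\sigma\Rightarrow[A_j]c_j$. Normality now gives (3) for $k$.

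As $\theta_{j,0}$ is equivalent to $\phi_j$, we obtain $\vdash\sigma\Rightarrow[A_j]\phi_j$. The remaining conjunct follows by (2).

*Proof of (b).* For the "if" direction, let $j\in I$ with $f_j(J)$ true. Let $v$ be an $A$-successor of a world satisfying $\sigma$, in a model from $\mathcal K$. Then $v$ satisfies $c_j$, and it satisfies $\sigma$ by SC3. For each $i\in J$ it therefore satisfies $[A_i]\phi_i$, and hence $[A_i]\theta_{i,1}$. Clause $0$ of $c_j$ yields $\phi_j$ at $v$. Thus $A$ is bound to every member of $\Phi$, and so to their consequences.

For the converse, let $V$ be a valuation satisfying $\Phi$ and $\neg\beta$. We construct a model in $\mathcal K$ with a world satisfying $\sigma\wedge\neg[A]\beta$.

*Step 1: collecting witnesses.* Take a model in $\mathcal K$ in which $\sigma$ holds somewhere. For each $i\notin J$, also take one in which $\sigma\wedge\neg[A_i]\phi_i$ holds somewhere. Restrict these models to the entailment-free terms, and let $W$ be the disjoint union of their sets of worlds satisfying $\sigma$.

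By SC3, $W$ is closed under successors. By Proposition 1, entailment-free sentences keep their truth values on $W$, both now and throughout the construction below. Call a world a *$D$-world* if it is a $D$-successor of some world in $W$. Then:

* every world in $W$ satisfies $[A_i]\phi_i$ for all $i\in J$, and so satisfies $N_k$ for all $k\le|J|$;
* every $D$-world satisfies all the sentences that $D$ signs in $\sigma$;
* for each $i\notin J$ there is an $A_i$-world $u_i$ at which $\phi_i$ is false.

*Step 2: a new world.* Add a world $a$ with valuation $V$ and exactly the signatures in $\sigma$. For every agent $D$, make all $D$-worlds $D$-successors of $a$. In addition, make $a$ an $A$-successor of itself. Put
$$J'=\{i:[A_i]\phi_i\text{ holds at }a\}.$$
The worlds $u_i$ show that $J'\subseteq J$.

*Step 3: each $c_j$ with $j\in I$ holds at $a$.* Consider clause $k$. Its consequent is true at $a$ if $V$ satisfies $\phi_j$ or if $k>|J'|$. So assume that $V$ falsifies $\phi_j$ and $k\le|J'|$. Since $V$ satisfies $\Phi$, the value $f_j(J)$ is false. We must show that $f_j(Y)$ is false, where
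$$Y=\{i:[A_i]\theta_{i,k+1}\text{ holds at }a\}.$$

Suppose first that $j\in J$. The loop at $a$ shows that $j\notin J'$, so $k+1\le|J'|+1\le|J|$. For each $i\notin J$, the world $u_i$ then satisfies $N_{k+1}\wedge\neg\phi_i$, so $i\notin Y$. Thus $Y\subseteq J$, and $f_j(Y)$ is false by monotonicity.

Suppose instead that $j\notin J$. The $A$-world $u_j$ satisfies $c_j$ and $N_k\wedge\neg\phi_j$. By clause $k$, the value $f_j(Y')$ is false, where
$$Y'=\{i:[A_i]\theta_{i,k+1}\text{ holds at }u_j\}.$$
For each $D$, every $D$-successor of $u_j$ is a $D$-successor of $a$. Hence $Y\subseteq Y'$, and again $f_j(Y)$ is false.

*Step 4: the result is a model.* For an entailment-free sentence $t$, let $E(t)$ be the set of worlds at which $t$ holds. This is well defined by Proposition 1(b). For other entailment-free closed terms, let $E(t)=W\cup\{a\}$. For all remaining terms, let $E(t)=\emptyset$.

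Condition SC1 holds by definition. Condition SC2 holds on $W$ because signed sentences held at the signer's successors in the original models. It holds at $a$ by Steps 1 and 3. Condition SC3 is inherited on $W$, and holds at $a$ because every world satisfies $\sigma$. If the original models are serial, then $D$-worlds exist for every $D$, so the new model is serial.

Finally, $a$ satisfies $\sigma$, and its loop falsifies $[A]\beta$. ∎

For an ordinary contract, give each party one promise, with $\phi_j=\phi$ and $f_j=y_1\wedge\dots\wedge y_n$. Every $c_j$ is then the single text (1).

**Corollary 3.** *For every sentence $\phi$ and all groups $G$ and $H$, the text $c$ of (1) satisfies*
$$\vdash\Big(\bigwedge_{A\in G}A\ \mathsf{sig}\ c\Big)\Rightarrow\big(C_G\phi\wedge C_HC_G\phi\big),$$
*without the use of Ax8. If $|G|\ge2$ and $\phi$ is a propositional non-tautology, the scheme in which every party signs $c$ is effective and fair, both over all models and over serial models.*

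*Proof.* Let $\sigma$ be the antecedent. Theorem 2(a) and Ax6 give $\vdash\sigma\Rightarrow[G](\sigma\wedge\phi)$. The induction rule gives $\vdash\sigma\Rightarrow C_G\phi$, and (2) gives the second conjunct.

For fairness, take an entailment-free record that fails to bind some party to $\phi$. It is satisfiable, and every $f_j(J)$ is false. So $\Phi$ is empty in Theorem 2(b) for each conforming party. ∎

Replacing the conjunction by any common monotone condition gives a single text for any quorum rule. More generally, when only the prescribed texts are signed, circular conditions are resolved in favour of the largest possible agreement.

**Corollary 4.** *Suppose each agent makes at most one promise and each $\phi_j$ is a propositional non-tautology. Over all models, the promises made binding by $\{A_j\ \mathsf{sig}\ c_j:j\in X\}$ are exactly those in the largest self-supporting subset of $X$.*

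*Proof.* By Theorem 2(a), the set $J$ of binding promises contains every self-supporting subset of $X$. If $j\in J$, then Theorem 2(b), applied to $A_j$ and $\beta=\phi_j$, shows that $j\in X$ and $f_j(J)$ is true. So $J$ is itself a self-supporting subset of $X$. ∎

## 6 Limits of the Construction

In this section $|G|\ge2$ and $\phi$ is a propositional non-tautology. We first show that the nesting of assent in (1) is unavoidable for purely modal texts. This holds even if the parties sign different texts and use additional atoms.

**Proposition 5.** *No scheme of purely modal texts without nested assent operators is both effective and fair.*

*Proof.* Let $(d_A)$ be such a scheme and suppose it is fair. Let $P$ be the finite set of atoms occurring in $\phi$ and the texts, and let $V_0$ be a valuation falsifying $\phi$.

For $A\in G$, the record $\sigma=\{A\ \mathsf{sig}\ d_A\}$ does not bind any other party $B$ to $\phi$, as $M(\sigma,B,V_0)$ shows. By fairness, it binds $A$ to no propositional non-tautology. So for each valuation $V$ of $P$ there is a world $u_{A,V}$, in some model, that has valuation $V$ on $P$ and satisfies $d_A$.

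Form a structure with a world $(D,V)$, of valuation $V$, for each agent $D$ and each valuation $V$ of $P$. For $A\in G$, let the $D$-successors of $(A,V)$ be the pairs $(D,V')$ such that $u_{A,V}$ has a $D$-successor with valuation $V'$ on $P$. Since $d_A$ has no nested assent, it holds at $(A,V)$. Add a root with an $A_0$-edge to $(A_0,V_0)$, for one party $A_0$. There are no other edges.

Let every $A\in G$ sign $d_A$ at every world. Let $E(d_A)$ be the set of worlds satisfying $d_A$, and let all other sets $E(t)$ be empty. Every $A$-successor has the form $(A,V)$, so this is a model. Its root satisfies all the signatures but not $[A_0]\phi$. Hence the scheme is not effective. ∎

Next we show that the restriction to entailment-free records marks the point at which self-reference becomes necessary.

**Theorem 6.** *Over all models, the scheme in which every party signs the self-referential text $s$ is effective and strongly fair. No scheme of $\tau$-free texts is both effective and strongly fair.*

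*Proof.* Effectiveness of $s$ is the result of [vdM21]. If a record $\sigma$ contains every party's signature on $s$, it therefore binds them all. Otherwise, for a conforming party $A$ and any valuation $V$, the sentence $s$ is true in $M(\sigma,A,V)$, because the antecedent of its unfolding is false. These structures are thus models, and $A$ is bound to no propositional non-tautology.

Now let $(d_A)$ be an effective $\tau$-free scheme. Choose $B\in G$ with $d_B$ of maximal length, and choose another party $A$. Put
$$e=(d_A\rightarrowtail\phi),\qquad\sigma=\{B\ \mathsf{sig}\ e\}\cup\{D\ \mathsf{sig}\ d_D:D\in G\setminus\{B\}\}.$$
Party $A$ conforms in $\sigma$. In $M(\sigma,B,V)$ we have $E(d_A)=\emptyset$, so $e$ is true. Taking $V$ to falsify $\phi$ shows that $\sigma$ does not bind $B$ to $\phi$.

It remains to show that $\sigma$ binds $A$ to $\phi$. Let $\sigma$ hold at a world $w$ of some model, and let $Z$ be the set of worlds reachable from $w$. By SC3, $\sigma$ holds throughout $Z$.

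If some world in $Z$ has a $B$-successor, then $e$ holds at that successor. Its truth is independent of the world, so it holds at $w$, and Ax4 gives $[A]\phi$ there.

Otherwise, let $\Lambda$ be the closure of $\{d_D:D\in G\}$ under components. As the texts are $\tau$-free, every member of $\Lambda$ is a subterm of one of them. The sentence $B\ \mathsf{sig}\ d_B$ is longer than each text, so it is not in $\Lambda$.

Restrict the model to $\Lambda$, and then add $(B,d_B)$ to $\mathit{Sig}(v)$ for every $v\in Z$. By Proposition 1(a), no sentence in $\Lambda$ changes its truth value, so SC1 still holds. Condition SC2 is vacuous for the added signatures, and SC3 holds because $Z$ is closed under successors. In this new model all parties have signed their texts at $w$, so effectiveness gives $[A]\phi$ at $w$. Successors and valuations have not changed, so $[A]\phi$ also holds at $w$ in the original model. ∎

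This advantage of $s$ depends on allowing inconsistent agents. Suppose $\phi$ is satisfiable, $A$ signs $s$, and $B$ signs $e=(s\rightarrowtail\phi)$. Over serial models this record binds $A$ to $\phi$, by the first case of the argument above.

It does not bind $B$. Take a world $g$ satisfying $\phi$ and a world $b$ falsifying it, with both signatures present at each. From both worlds, send $A$'s edges to $g$ and all other agents' edges to $b$. Put $E(s)=\{g\}$ and $E(e)=\{g,b\}$, and leave all other sets empty. This is a serial model in which $[B]\phi$ fails. So over serial models $s$ is not strongly fair either.

## 7 Completeness and Complexity

We have defined being bound in terms of validity. To identify it with what can be derived from a record, we need a complete proof system. The missing principles express that facts about entailment do not vary between worlds. For closed terms $t$ and $u$, they are:

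* **Ax10.** $\neg(t\rightarrowtail\phi)\Rightarrow[A]\neg(t\rightarrowtail\phi)$
* **Ax11.** $(t\rightarrowtail\phi)\Rightarrow\big(u\rightarrowtail(t\rightarrowtail\phi)\big)$
* **Ax12.** $\neg(t\rightarrowtail\phi)\Rightarrow\big(u\rightarrowtail\neg(t\rightarrowtail\phi)\big)$

**Theorem 7.** *The following hold for the full language, including $\tau$, $\rightarrowtail$ and $C_G$.*

(a) *The system of Section 2 does not derive all valid sentences.*

(b) *With Ax10–Ax12, it derives exactly the valid sentences. With the further axioms $\neg[A]\bot$, it derives exactly the sentences valid in serial models.*

(c) *Validity in each of these two classes is EXPTIME-complete. Hardness holds already for sentences $(A\ \mathsf{sig}\ \alpha)\Rightarrow[A]p$ with $\alpha$ purely modal.*

The proof adapts standard methods, and is given in the appendix.

## 8 Related Work

The closest work is [vdM21]. The logic, its semantics, the text $s$ and the use of Ax6 to pass from signatures to mutual assent all come from that paper. It discusses the risk of being bound alone and refutes particular symmetric conditional texts. It does not give a general fairness condition, or determine whether self-reference is necessary.

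Circular conditions also arise between programs that reason about one another. Barasz et al. [B+14] obtain unexploitable cooperation using Löb's theorem and modal fixed points. Payor's lemma [Cri23] states that $\vdash x\Leftrightarrow\Box(\Box x\Rightarrow x)$ implies $\vdash x$. It avoids Löb's theorem but starts from a fixed point. The idea of conditioning on a conditional commitment, used in Example 1 and repeated in each clause of (1), is taken from there. What we add is the descent through the number of binding promises, and the proof that this descent is fair.

Bartoletti and Zunino [BZ10] handle mutually conditional promises by adding a primitive contractual implication to intuitionistic logic. An event-based account of such circular conditions appears in [BCPZ13]. Corollary 4 obtains a similar resolution of circular promises with classical implication and the existing assent operators.

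Participation thresholds go back at least to Granovetter [Gra78], and successive levels of promise are used in multi-party signing protocols [GM99]. Those protocols exchange promises over several rounds, and their notion of fairness concerns possession of signed copies. Here all levels lie in one document, and fairness concerns its logical consequences.

The proof of Theorem 7 uses the closure and elimination methods of [FL79, Pra79] and the treatment of common knowledge in [HM92].

## 9 Conclusion

Mutual assent by signature in counterparts does not require self-reference. For propositional terms, a purely modal text of depth two also protects each signer against any entailment-free signatures by the others. Over all models, self-reference is needed to extend that protection to signatures on claims about entailment.

Some limitations remain. Our fairness results concern propositional commitments: a signer of (1) does assent to its conditional clauses. Our derivation passes through $n+1$ rounds of reasoning about the signatures, where the derivation for $s$ needs one, and we have not determined how few rounds suffice. We have also retained Ax6 throughout. It would be useful to know what can be achieved when each agent sees only some of the signatures.

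## Appendix: Proof of Theorem 7

**Part (a).** Axioms Ax10–Ax12 are valid, because entailment sentences have the same truth value at every world. We show that an instance of Ax10 is not derivable.

Temporarily interpret $t\rightarrowtail\phi$ at a world $v$ using a set $E_v(t)$ that may depend on $v$. Take two worlds $w,w'$, with one $A$-edge from $w$ to $w'$, no signatures, and $p$ true at $w$. Put $E_w(p)=\{w\}$, and let every other $E_v(t)$ be empty.

Then Ax2 holds, and Ax4 and Ax6 hold vacuously. Axiom Ax7 holds because every entailment sentence is true at $w'$. The other axioms of Section 2 hold by the truth clauses, and the rules preserve truth at all worlds. But $w$ satisfies $\neg(p\rightarrowtail\bot)$ and its successor does not. So Ax10 fails at $w$.

**Part (b).** Soundness follows from the validity of the added axioms in the relevant class. For completeness, fix a sentence $\psi$ of length $\ell$, and let $\Gamma$ be the closure of $\{\psi\}$ under components. Derivability and consistency now refer to the relevant extended system.

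*The closure is small.* For each occurrence $u$ of a subterm in $\psi$, define a closed term $\bar u$, working down from the root. To obtain $\bar u$, replace each free variable of $u$ by $\bar b$, where $b$ is the occurrence of the $\tau$-formula that binds it.

If $u=\tau x.v$, then the unfolding of $\bar u$ is $\bar v$. If $u$ is a variable, then $\bar u=\bar b$ for its binder $b$. In all other cases, the components of $\bar u$ have the form $\bar v$ for immediate subterms $v$ of $u$. So the terms $\bar u$ form a set closed under components, and $|\Gamma|\le\ell$. Each level of substitution multiplies length by at most $\ell$, so these terms have length at most $\ell^{\ell+1}$.

*Types.* A *type* is a set $a$ of sentences in $\Gamma$ such that, for sentences in $\Gamma$:

* $\neg\phi\in a$ iff $\phi\notin a$;
* a conjunction is in $a$ iff both conjuncts are;
* a $\tau$-sentence is in $a$ iff its unfolding is.

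The *profile* of $a$ is the set of its members of the form $t\rightarrowtail\phi$. A type $b$ *fits* $t\in\Gamma$ if it contains every $\phi$ with $(t\rightarrowtail\phi)\in b$, and contains $t$ itself when $t$ is a sentence.

For types with the same profile, write $a\to_Ab$ when all of the following hold:

1. $[A]\phi\in a$ implies $\phi\in b$.
2. $C_G\phi\in a$ and $A\in G$ imply $\phi\in b$ and $C_G\phi\in b$.
3. $(B\ \mathsf{sig}\ t)\in a$ implies $(B\ \mathsf{sig}\ t)\in b$.
4. $(A\ \mathsf{sig}\ t)\in a$ implies that $b$ fits $t$.

A set $T$ of types with a common profile is *saturated* if every $a\in T$ meets these requirements:

* If $[A]\phi\in\Gamma\setminus a$, then $a\to_Ab$ for some $b\in T$ omitting $\phi$.
* If $C_G\phi\in\Gamma\setminus a$, then some path in $T$ of positive length, with labels in $G$, leads from $a$ to a type omitting $\phi$.
* If $(t\rightarrowtail\phi)\in\Gamma\setminus a$, then some $b\in T$ fits $t$ and omits $\phi$.
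* In the serial case, $a$ has a $\to_A$-successor in $T$ for every $A$.

*A nonempty saturated set gives a model.* Use $T$ as the set of worlds and the relations $\to_A$ as successor relations. Read the atoms and signatures of each world off its type. For $t\in\Gamma$, let $E(t)$ consist of the members of $T$ that fit $t$. Let all other sets $E(t)$ be empty.

By induction on rank, a sentence in $\Gamma$ holds at $a$ iff it belongs to $a$. The Boolean and $\tau$ cases follow from the definition of a type. For $[A]\phi$, $C_G\phi$ and $t\rightarrowtail\phi$, membership implies truth by condition 1, by condition 2, and by fitting together with the common profile, respectively. Non-membership implies falsity by saturation.

Now SC1 follows from the definition of fitting, SC2 from condition 4, and SC3 from condition 3. In the serial case the model is serial.

*A consistent sentence gives a saturated set.* For a set $a$ of sentences in $\Gamma$, let $\hat a$ be the conjunction of its members and the negations of the other sentences in $\Gamma$. The disjunction of all the $\hat a$ is a tautology. If $a$ is not a type, then $\hat a$ is refutable by Ax1 and Ax8.

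If $\psi$ is consistent, it therefore belongs to a type $a_0$ with $\hat a_0$ consistent. Let $T$ be the set of all types $b$ with $\hat b$ consistent and with the profile of $a_0$. For $a\in T$ and $t\in\Gamma$, we claim that
$$\vdash\hat a\Rightarrow[A]\bigvee\{\hat b:b\in T,\ a\to_Ab\},\tag{4}$$
$$\vdash\hat a\Rightarrow\Big(t\rightarrowtail\bigvee\{\hat b:b\in T,\ b\text{ fits }t\}\Big).\tag{5}$$

For (4), let $\rho$ be the conjunction of the positive and negative entailment sentences that fix the profile, together with the sentences that conditions 1–4 require $b$ to contain. Then $\rho$ provably implies the displayed disjunction. Also $\vdash\hat a\Rightarrow[A]\rho$: use Ax7 and Ax10 for the profile, the conjuncts of $\hat a$ for condition 1, Ax9 for condition 2, Ax6 for condition 3, and Ax2 and Ax4 for condition 4.

The proof of (5) is the same, with $t\rightarrowtail$ in place of $[A]$. It uses Ax11 and Ax12 for the profile, and the conjuncts of $\hat a$ together with Ax2 for fitting.

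If all $\to_A$-successors of $a$ in $T$ contain $\phi$, then (4) gives $\vdash\hat a\Rightarrow[A]\phi$. Since $\hat a$ is consistent, the first saturation requirement follows. The third follows likewise from (5), and the fourth from (4) and $\neg[A]\bot$.

For the second, let $Y$ be the set of $b\in T$ from which every $G$-labelled path in $T$ of positive length ends in a type containing $\phi$. Put $\eta=\bigvee_{b\in Y}\hat b$. For $A\in G$, each $\to_A$-successor in $T$ of a member of $Y$ lies in $Y$ and contains $\phi$. So (4) gives $\vdash\eta\Rightarrow[G](\eta\wedge\phi)$, and the induction rule gives $\vdash\eta\Rightarrow C_G\phi$. Hence a type in $T$ that omits $C_G\phi$ is not in $Y$, as required.

Thus $T$ is saturated and $\psi$ is satisfiable. This proves completeness.

**Part (c).** By soundness and the two constructions above, $\psi$ is satisfiable iff it belongs to a member of a saturated set.

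To test this, compute $\Gamma$. For each of the at most $2^\ell$ profiles, start with all types of that profile, and repeatedly delete any type that fails a saturation requirement in the current set. The requirements are monotone in that set, so no member of a saturated set is ever deleted. What remains is saturated. There are at most $2^\ell$ types, and each test is a graph search, so the total time is exponential.

For hardness, we use the following consequence of the results of [CL94] for the logics K and KD. Given a formula $\alpha$ with one modal operator, it is EXPTIME-hard to decide whether $\alpha$ holds at every world of some nonempty Kripke model. The same is true for serial Kripke models. Write the operator as $[A]$, and choose an atom $p$ not occurring in $\alpha$. We show that such a Kripke model exists iff
$$(A\ \mathsf{sig}\ \alpha)\wedge\neg[A]p$$
is satisfiable in the corresponding class of models.

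If this sentence holds at $w$, then the worlds reached from $w$ by one or more $A$-steps form a nonempty Kripke model. It is serial if the original model is. By SC1–SC3, $\alpha$ holds throughout it.

Conversely, suppose $\alpha$ holds throughout a nonempty Kripke model. Add a root with an edge to one of its worlds, and use the resulting relation for every agent. Make $p$ false everywhere and let $A$ sign $\alpha$ everywhere. Let $E(\alpha)$ be the set of original worlds, and let all other sets $E(t)$ be empty. This is a model, serial if the given one was, and its root satisfies the displayed sentence.

Since EXPTIME is closed under complement, the result follows. ∎
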